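# A Mirror-Symmetric Bethe-Hessian for Irregular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering with the tuned Bethe-Hessian relies on two empirical observations: each eigenvalue crosses zero at most twice as the parameter varies, and the crossings split evenly around a central value. This article asks whether some Bethe-Hessian has these properties whatever the graph. The usual one does not, since its second eigenvalue can change sign arbitrarily many times. We show that both properties hold on every connected multigraph with degrees at least three, once each node receives its own parameter through an explicit function of its degree. The two crossings are then exact mirror images, and the associated non-backtracking determinant vanishes only on the real and imaginary axes. Under a non-triviality condition, no other couplings determined by the endpoint degrees have this mirror symmetry. The resulting estimator of the number of classes has no parameter, and its threshold is tight for bounded degrees. For the degree-corrected block model we give a sufficient condition for communities to be counted, which is more demanding than the detectability condition.

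## 1. Introduction

The Bethe-Hessian of a graph with adjacency matrix $A$ and degree matrix $D$ is
$$H_r=(r^2-1)I_n+D-rA .$$
For $r>1$ it is singular exactly when $r$ is an eigenvalue of the non-backtracking matrix $B$. Dall'Amico, Couillet and Tremblay (2021) tune $r$ separately for each eigenvector. They take the $p$-th one at $r=\zeta_p$, the first zero of the $p$-th smallest eigenvalue. To use this method on real networks, they rely on two features which they report as empirical (their Sections 2.2.2 and 4.1):

1. *Two crossings*: as $r\ge1$ grows, each eigenvalue of $H_r$ vanishes at most twice.
2. *A mirror*: half of the non-trivial zeros lie below $\sqrt{\rho(B)}$ and half lie above.

Together they make $\zeta_p$ the only root in $(1,\sqrt{\rho(B)})$, as the routine that computes it requires. They also allow all communities to be counted at the single value $r=\sqrt{\rho(B)}$.

### 1.1 Beyond Regular Graphs

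On a $d$-regular graph both features follow from
$$H_r/r=\Big(r+\frac{d-1}{r}\Big)I_n-A .$$
The right-hand side is invariant under $r\mapsto(d-1)/r$ and monotone on each side of $\sqrt{d-1}$. On an irregular graph, each degree calls for a different mirror.

The matrix $H_r$ comes from an Ising model with the same coupling on all edges, but a Bethe-Hessian exists for any couplings. We therefore ask: *can the couplings be chosen from the degrees so that the two features hold on every graph?*

### 1.2 The Bethe-Hessian: Related Work

The Bethe-Hessian was introduced for clustering by Saade et al. (2014). Most guarantees concern block models. Coste and Zhu (2021) locate the inner real eigenvalues of $B$ when the degrees grow faster than $\log n$. At fixed mean degree $c$, Stephan and Zhu (2025) and Dong and McKenzie (2026a,b) analyze the negative eigenvalues and eigenvectors of $H_{\sqrt c}$. For general graphs, McKenzie (2026) proves an Alon–Boppana bound for $B$, and Mulas and Torres (2026) bound from below the number of real eigenvalues of node-weighted non-backtracking matrices. These results do not say how often an eigenvalue of $H_r$ crosses zero.

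The symmetry $r\mapsto(d-1)/r$ is the functional equation of the Ihara zeta function, which is lost for general irregular graphs (Terras, 2010). Anantharaman (2017) relates the adjacency spectrum of an irregular graph to a non-backtracking determinant weighted by Green functions of the universal cover.

The closest work is that of Furuta and Matsuura (2026), who obtain functional equations for weighted zeta functions of irregular graphs by diagonal congruence. Our Lemma 1 yields a congruence of this kind. We have not determined whether our weights belong to their families, and we claim no priority for that mechanism or for the determinant identity alone. To our knowledge, the results on crossings, complex zeros, uniqueness and tightness are new.

### 1.3 Contributions

1. Both features fail for $H_r$ (Proposition 1).
2. On connected multigraphs with degrees at least three, both hold for an explicit family $\mathcal H_\omega$ (Theorem 1). Its complex zeros are also controlled (Theorem 3).
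3. Among couplings that depend only on the endpoint degrees and produce a negative eigenvalue on cubic graphs, the mirror symmetry characterizes this family (Theorem 2).
4. The threshold used to count classes is tight for bounded degrees (Theorem 4). For the degree-corrected block model we prove a one-sided bound on the crossings (Theorem 5).

Section 2 presents the main result, Section 3 the non-backtracking counterpart, and Section 4 the consequences for clustering. The longer proofs are in the appendices.

### 1.4 Notation

- $s_p^\uparrow(M)$ is the $p$-th smallest eigenvalue of a symmetric matrix $M$, and $n_-(M)$ is its number of negative eigenvalues. The spectral radius is $\rho(\cdot)$.
- $\mathcal G(\mathcal V,\mathcal E)$ has $n$ nodes. Sums over $(ij)\in\mathcal E$ count each edge once.
- $\partial i$ lists the $d_i$ neighbors of $i$ with multiplicity. A loop counts twice in $\partial i$ and in $A_{ii}$.

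## 2. Zero Crossings of the Bethe-Hessian

### 2.1 Informal Statement of the Main Result

We give node $i$ its own parameter $r_i>0$, defined by
$$r_i-\frac{d_i-1}{r_i}=(d_i-2)\,\omega ,$$
where $\omega$ is common to all nodes. At $\omega=-1,0,1$, the value of $r_i$ is $1$, $\sqrt{d_i-1}$ and $d_i-1$ respectively. Changing $\omega$ into $-\omega$ reflects every node in its own mirror.

After a rescaling of the nodes, the resulting matrix depends only on $\omega^2$ and increases with it. Both features follow.

### 2.2 Main Result

We first record that a change of matrix is needed. The proof is in Appendix A.

**Proposition 1.**

*(a) Let $\rho_1>\dots>\rho_{2m}>1$ and $\epsilon>0$. There is a connected simple planar graph with $|\rho(B)-\rho_1|<\epsilon$ such that $s_2^\uparrow(H_r)$ changes sign within $\epsilon$ of each $\rho_j$ and vanishes nowhere else in $(1,\infty)$.*

*(b) There is a connected simple graph with 148 nodes and minimum degree three for which $s_2^\uparrow(H_r)$ changes sign at least four times, including three times below $\sqrt{\rho(B)}$.*

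In (a), take all $\rho_j>\sqrt{\rho_1}$ and $\epsilon$ small. Then $B$ has at least $2m$ real eigenvalues above $\sqrt{\rho(B)}$, while $H_{\sqrt{\rho(B)}}$ has only one negative eigenvalue. The two usual estimators of the number of classes can thus differ by any amount.

#### 2.2.1 Model and Setting

**Assumption 1.** *$\mathcal G$ is finite and connected, and all its degrees are at least three. Loops and parallel edges are allowed.*

Any connected graph with at least two independent cycles has a *kernel* satisfying Assumption 1. It is obtained by repeatedly deleting leaves and then replacing each maximal path through nodes of degree two by one edge.

Given couplings $t_{ij}\in(0,1)$ on the edges, the weighted Bethe-Hessian (Watanabe and Fukumizu, 2009; Saade et al., 2014) is defined by
$$\boldsymbol x^TH[t]\boldsymbol x=\sum_ix_i^2+\sum_{(ij)\in\mathcal E}\frac{t_{ij}^2(x_i^2+x_j^2)-2t_{ij}x_ix_j}{1-t_{ij}^2}. \tag{1}$$
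Equivalently, $(H[t]\boldsymbol x)_i=h_ix_i-\sum_{j\in\partial i}b_{ij}x_j$, where
$$h_i=1+\sum_{j\in\partial i}\frac{t_{ij}^2}{1-t_{ij}^2},\qquad b_{ij}=\frac{t_{ij}}{1-t_{ij}^2}.$$
The choice $t\equiv1/r$ gives $H_r/(r^2-1)$.

**Definition 1 (adapted Bethe-Hessian).** *Let*
$$\lambda_d(\omega)=\sqrt{4(d-1)+(d-2)^2\omega^2},\qquad r_d(\omega)=\frac{\lambda_d(\omega)+(d-2)\omega}{2}.$$
*For a node $i$, write $\lambda_i$ and $r_i$ for the values at $d=d_i$. For $\omega>-1$, set*
$$t^\omega_{ij}=(r_ir_j)^{-1/2},\qquad \mathcal H_\omega=H[t^\omega].$$

For $d\ge3$ the function $r_d$ is increasing, and $r_d(\omega)r_d(-\omega)=d-1$. On regular graphs, $\mathcal H_\omega$ is the usual Bethe-Hessian up to a positive factor and a change of parameter.

#### 2.2.2 Characterization of the Zero Crossings

**Theorem 1.** *Under Assumption 1, let $\hat k=n_-(\mathcal H_0)$. Then $\hat k\ge1$, and there are numbers $1=\omega_1>\omega_2\ge\dots\ge\omega_{\hat k}>0$ such that, for all $\omega>-1$:*

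- *If $p\le\hat k$, then $s_p^\uparrow(\mathcal H_\omega)$ has the sign of $|\omega|-\omega_p$. If $p>\hat k$, it is positive for $\omega\neq0$.*
- *If $|\omega|<1$, then $\mathcal H_{-\omega}=\Delta\mathcal H_\omega\Delta$, where $\Delta$ is diagonal and $\Delta_{ii}>0$ depends only on $d_i$ and $\omega$.*

For $2\le p\le\hat k$ there are thus exactly two crossings. The inner one, $-\omega_p$, plays the role of $\zeta_p$. The null vectors at the two crossings differ only by a positive function of the degree.

The next result, proved in Appendix B, shows that Definition 1 is forced. A *degree rule* is any symmetric function $t:\{3,4,\dots\}^2\to(0,1)$. It gives the edge $(ij)$ the coupling $t(d_i,d_j)$.

**Theorem 2.** *Let $t\ne t^*$ be degree rules with $t(3,3)>1/2$. Then $n_-(H[t])=n_-(H[t^*])$ on every graph satisfying Assumption 1 if and only if $(t,t^*)=(t^\omega,t^{-\omega})$ for some $0<|\omega|<1$.*

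The condition $t(3,3)>1/2$ says that $H[t]$ has a negative eigenvalue on cubic graphs. Some such condition is necessary, since all the rules $t^\omega$ with $\omega>1$ give positive definite matrices.

### 2.3 Proof of Theorem 1

Define
$$R_i=\frac{d_i-2}{d_i+\lambda_i},\qquad w_{ij}=\frac{2}{R_i+R_j},$$
and let $K_\omega$ be the symmetric matrix with
$$\boldsymbol z^TK_\omega\boldsymbol z=\sum_{(ij)\in\mathcal E}w_{ij}(z_i-z_j)^2-(1-\omega^2)\sum_i(d_i-2)z_i^2. \tag{2}$$
This matrix depends on $\omega$ only through $\omega^2$.

**Lemma 1.** *Let $\omega>-1$ and $\Gamma_\omega=\mathrm{diag}\big((r_i+1)/\sqrt{r_i}\big)$. Then $(1+\omega)\,\Gamma_\omega\mathcal H_\omega\Gamma_\omega=K_\omega$.*

*Proof.* Let $\boldsymbol x=\Gamma_\omega\boldsymbol z$ and $\kappa_{ij}=(r_i+1)(r_j+1)/(r_ir_j-1)$. Comparing the coefficients of $z_i^2$, $z_j^2$ and $z_iz_j$ shows that the term of the edge $(ij)$ in (1) equals
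$$\kappa_{ij}(z_i-z_j)^2-\frac{r_i+1}{r_i}z_i^2-\frac{r_j+1}{r_j}z_j^2 .$$
Therefore
$$\boldsymbol x^T\mathcal H_\omega\boldsymbol x=\sum_{(ij)\in\mathcal E}\kappa_{ij}(z_i-z_j)^2-\sum_i\frac{(r_i+1)(d_i-1-r_i)}{r_i}z_i^2. \tag{3}$$

Write $q=d-1$ and $r=r_d(\omega)$. From $r-q/r=(d-2)\omega$ and $r+q/r=\lambda_d$ we get
$$\frac{(r+1)(q-r)}r=(d-2)(1-\omega),\quad \frac{(r-1)(r+q)}r=(d-2)(1+\omega),\quad \frac{(r+1)(r+q)}r=d+\lambda_d. \tag{4}$$
The first identity evaluates the node terms of (3). The ratio of the other two gives $(r_i-1)/(r_i+1)=(1+\omega)R_i$, so that
$$\frac2{\kappa_{ij}}=\frac{r_i-1}{r_i+1}+\frac{r_j-1}{r_j+1}=(1+\omega)(R_i+R_j).$$
Hence $(1+\omega)\kappa_{ij}=w_{ij}$, and multiplying (3) by $1+\omega$ gives (2). ∎

The second point of Theorem 1 follows from $K_\omega=K_{-\omega}$.

For the first point, each $w_{ij}$ increases with $\omega^2$. Thus
$$K_{\omega'}-K_\omega\succeq(\omega'^2-\omega^2)(D-2I_n)\succ0\qquad\text{when }|\omega'|>|\omega|. \tag{5}$$
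Every $s_p^\uparrow(K_\omega)$ is therefore a continuous, strictly increasing function of $|\omega|$. At $|\omega|=1$, the matrix $K_\omega$ is the weighted Laplacian of a connected graph, so its first eigenvalue is zero and the others are positive. The eigenvalues that are negative at $\omega=0$, which include the first, each vanish at a single value $|\omega|=\omega_p$. The others are positive for $\omega\ne0$. By Lemma 1 and Sylvester's law of inertia, $s_p^\uparrow(\mathcal H_\omega)$ has the sign of $s_p^\uparrow(K_\omega)$. ∎

### 2.4 Comments

Equation (2) gives a criterion for a group of nodes to be counted, with no generative model.

**Corollary 1.** *Under Assumption 1, let $\mathcal V_1,\dots,\mathcal V_k$ be disjoint node sets such that, for every $a$,*
$$\sum_{i\in\mathcal V_a}\ \sum_{j\in\partial i\setminus\mathcal V_a}\frac4{R_i+R_j}<\sum_{i\in\mathcal V_a}(d_i-2),\qquad\text{where } R_i=\frac{\sqrt{d_i-1}-1}{\sqrt{d_i-1}+1}.$$
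*Then $\hat k\ge k$.*

*Proof.* Take $\boldsymbol z\neq0$ in the span of the indicators of the sets. Apply $(z_i-z_j)^2\le2z_i^2+2z_j^2$ to the edges that leave a set. Then (2) gives $\boldsymbol z^TK_0\boldsymbol z<0$. ∎

If a set and its neighbors have degree $d$, the condition says that the fraction of its edge ends leading outside is below $\frac12-\frac{\sqrt{d-1}}d$. Each set is thus judged against its own degrees, however dense the rest of the graph is.

## 3. Relation Between $\mathcal H_\omega$ and the Non-Backtracking Matrix

On a $d$-regular graph, the non-real eigenvalues of $B$ lie on the circle $|r|=\sqrt{d-1}$, where $\omega$ is purely imaginary. This property also extends to irregular graphs.

### 3.1 Main Result

For directed edges $e$ and $f$, recall that $B_{ef}=1$ if $f$ starts where $e$ ends and is not its reverse, and $B_{ef}=0$ otherwise. Let $(B_\omega)_{ef}=B_{ef}/r_j$, where $j$ is the end of $e$. With the principal square root, all $\lambda_i$ and $r_i$ are analytic on the connected domain
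$$\Omega=\mathbb C\setminus\Big\{\mathrm iy:\ y\in\mathbb R,\ |y|\ge\min_j\tfrac{2\sqrt{d_j-1}}{d_j-2}\Big\}.$$

**Theorem 3.** *Under Assumption 1, for $\omega\in\Omega$,*
$$\det(I-B_\omega)=(1+\omega)^{|\mathcal E|-n}\prod_i\frac{(r_i+1)^{d_i-2}}{r_i^{d_i-1}}\;\xi(\omega),\qquad \xi(\omega)=\frac{\det K_\omega}{\prod_{(ij)}w_{ij}}=\xi(-\omega). \tag{6}$$
*The zeros of $\det(I-B_\omega)$ off the imaginary axis are exactly $\pm\omega_1,\dots,\pm\omega_{\hat k}$.*

*Proof.* First let $\omega>-1$. Let $W$ be the diagonal matrix of the couplings $t^\omega$ on directed edges. Then $B_\omega$ is conjugate to $BW$ by a diagonal matrix. The weighted Ihara–Bass formula (Watanabe and Fukumizu, 2009) reads
$$\det(I-BW)=\det H[t]\prod_{(ij)}(1-t_{ij}^2).$$
It holds with loops and parallel edges. Indeed, let $S$ and $T$ be the start and end incidence matrices, and $J$ the edge reversal. Then $I-BW=(I+JW)-TS^TW$ and $I_n-S^TW(I+JW)^{-1}T=H[t]$.

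Substituting Lemma 1 and
$$1-t_{ij}^2=\frac{(1+\omega)(r_i+1)(r_j+1)}{r_ir_j\,w_{ij}}$$
gives (6) for $\omega>-1$.

On $\Omega$ we have $\operatorname{Re}\lambda_i>0$. Hence $\operatorname{Re}R_i>0$, and each $w_{ij}$ is analytic and non-zero. Also $r_i\ne0$, because $r_d(\omega)r_d(-\omega)=d-1$, and $r_i\ne-1$ by the last identity in (4). So (6) extends to $\Omega$, and the zeros of $\det(I-B_\omega)$ are those of $\det K_\omega$.

Suppose $\operatorname{Im}\omega^2>0$. Then $\operatorname{Im}\lambda_i>0$, so $\operatorname{Im}R_i<0$ and $\operatorname{Im}w_{ij}>0$. By (2), $\operatorname{Im}(\bar{\boldsymbol z}^TK_\omega\boldsymbol z)>0$ for every $\boldsymbol z\ne0$, and $K_\omega$ is invertible. The case $\operatorname{Im}\omega^2<0$ follows by conjugation. The real zeros were found in Section 2.3. ∎

### 3.2 Side Comments

The null vectors at different values $\omega_p$ belong to different matrices and need not be orthogonal. They still give an embedding of full rank.

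**Corollary 2.** *Under Assumption 1, the null spaces of $K_\omega$ at the distinct values among $\omega_1,\dots,\omega_{\hat k}$ form a direct sum of dimension $\hat k$.*

*Proof.* As a function of $u=\omega^2$, each $w_e$ is analytic off $(-\infty,0]$, real for $u>0$, and preserves the upper half-plane. Nevanlinna's representation (Bhatia, 1997, Section V.4) gives $a_e\ge0$ and a positive measure $\varrho_e$ on $[0,\infty)$ with
$$\frac{w_e(u)-w_e(u')}{u-u'}=a_e+\int\frac{d\varrho_e(s)}{(s+u)(s+u')}.$$

Suppose $\sum_p\boldsymbol z_p=0$, where the $\boldsymbol z_p\ne0$ are null vectors at distinct values $u_p>0$. Write $\nabla_e\boldsymbol z=z_i-z_j$ for $e=(ij)$, and set
$$M_{pp'}=\boldsymbol z_p^T(D-2I_n)\boldsymbol z_{p'}+\sum_e\nabla_e\boldsymbol z_p\,\nabla_e\boldsymbol z_{p'}\Big(a_e+\int\frac{d\varrho_e(s)}{(s+u_p)(s+u_{p'})}\Big).$$
For $p\ne p'$, this equals $\boldsymbol z_p^T(K_{\sqrt{u_p}}-K_{\sqrt{u_{p'}}})\boldsymbol z_{p'}/(u_p-u_{p'})=0$. Since $M_{pp}>0$, we have $\sum_{p,p'}u_pM_{pp'}>0$. But $\sum_p\boldsymbol z_p=0$ turns this sum into
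$$-\sum_e\int s\Big(\sum_p\frac{\nabla_e\boldsymbol z_p}{s+u_p}\Big)^2d\varrho_e(s)\le0,$$
a contradiction. ∎

## 4. Consequences for the Algorithm

### 4.1 Applicability to Arbitrary Networks

The method of Dall'Amico et al. (2021) now takes the following form.

> **Algorithm 1.** Input: a graph satisfying Assumption 1, such as the kernel of a network.
> 1. Set $\hat k=n_-(K_0)$.
> 2. For $p\le\hat k$, find the root $\omega_p$ of $s_p^\uparrow(K_\omega)$ in $(0,1]$ by bisection.
> 3. Stack bases of the null spaces at the distinct roots into $\boldsymbol X\in\mathbb R^{n\times\hat k}$.
> 4. Normalize the rows of $\boldsymbol X$ and apply *k-means*.

On every input, each root is unique, the bisection converges, and $\boldsymbol X$ has rank $\hat k$. No value of $\omega$ reveals more negative eigenvalues than $\omega=0$.

### 4.2 Estimation of $k$

The count $\hat k$ compares the eigenvalues of $\mathcal H_0$ with zero. The next theorem, proved in Appendix C, shows that zero is the right threshold.

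**Theorem 4.** *Let $\mathcal G$ satisfy Assumption 1.*

*(a) If $\mathcal G$ has $p$ nodes at mutual distance at least $2L$, for an integer $L\ge2$, then $s_p^\uparrow(\mathcal H_0)\le\pi^2\sqrt{2d_{\max}}/L^2$.*

*(b) $\mathcal G$ has a connected double cover with the same $\hat k$ and the same $\omega_1,\dots,\omega_{\hat k}$.*

By (a), any fixed positive threshold would count a number of classes proportional to $n$ on all large graphs of bounded degree. By iterating (b), every graph has arbitrarily large covers on which the threshold zero counts nothing new.

For example, $K_5$ minus an edge has $\hat k=1$, because $\mathcal H_0$ is positive definite on the vectors that sum to zero over its three nodes of degree four. Its covers give arbitrarily large simple graphs, neither regular nor biregular, for which all zeros of $\det(I-B_\omega)$ in $\Omega$ other than $\pm1$ are purely imaginary. They are irregular analogues of one-sided Ramanujan graphs.

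### 4.3 Relation to $\zeta_p$ in the Block Model

Consider the degree-corrected stochastic block model (DC-SBM). The labels $\ell_i$ are i.i.d. with positive probabilities, which form the diagonal matrix $\Pi$. The weights $\theta_i$ are i.i.d., independent of the labels, and bounded away from $0$ and $\infty$, with $\mathbb E\theta=1$ and $\mathbb E\theta^2=\Phi$. Edges appear independently with probability $\theta_i\theta_jC_{\ell_i\ell_j}/n$.

We assume that $C$ is fixed and symmetric with positive entries, that $C\Pi\boldsymbol 1_k=c\boldsymbol 1_k$, and that $c\Phi>1$. Let $c=\nu_1>\nu_2\ge\dots\ge\nu_k$ be the eigenvalues of $C\Pi$. Dall'Amico et al. (2021) predict $\zeta_p\approx c/\nu_p$.

Let $\theta'$ have the size-biased law of $\theta$, and let $\beta$ be the survival probability of the branching process with $\mathrm{Poisson}(c\theta')$ offspring. Let $Q$ be $\mathrm{Poisson}(c\beta\theta')$ conditioned to be positive, so that $\mathbb EQ=c\Phi$. Definition 1 gives $r_2\equiv1$.

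**Theorem 5.** *In this model, let $p\ge2$ satisfy $\nu_p\,\mathbb E\sqrt Q>c$. Define $\bar\omega_p\in(0,1)$ by*
$$\mathbb E\big[r_{Q+1}(-\bar\omega_p)\big]=\frac c{\nu_p}. \tag{7}$$
*For every $\epsilon>0$, with high probability the kernel of the giant component has $\hat k\ge p$ and $\omega_p\ge\bar\omega_p-\epsilon$.*

The proof is in Appendix D. In (7), the value $c/\nu_p$ reappears as the average of the node parameters.

By Jensen's inequality, our hypothesis is stronger than the detectability condition $\nu_p\sqrt{c\Phi}>c$. For $\theta\equiv1$ and large $c$ the difference is small, since $(\mathbb E\sqrt Q)^2=c-\frac14+o(1)$.

## 5. Comments and Conclusions

The regularities observed for $H_r$ are not valid on all graphs. On graphs with degrees at least three, they become exact when the parameter is adapted to the degrees, and the mirror symmetry determines how this must be done.

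Our statistical result is one-sided. For the DC-SBM we prove neither a matching upper bound on $\omega_p$ nor a correlation between the null vectors and the classes. We also report no experiments, so we do not claim that Algorithm 1 clusters more accurately than the original method.

## Appendix A. Repeated Crossings of $H_r$

*Proof of Proposition 1(a).* Shrink $\epsilon$ so that the intervals $[\rho_j-\epsilon,\rho_j+\epsilon]$ are disjoint and lie in $(1,\infty)$. Take two hubs, lengths $l_j\ge3$ and multiplicities $m_j=\lceil\rho_j^{l_j}\rceil$. For odd $j$, attach $m_j$ cycles of length $l_j$ to each hub. For even $j$, join the hubs by $2m_j$ paths of length $l_j$. This graph is simple, connected and planar.

For $r>1$, the matrix $H_r$ is positive definite on the nodes of degree two, by diagonal dominance. We eliminate these nodes. Along a path of length $l$, the null equation has solutions spanned by $r^{\pm i}$. The Schur complement is then $(r^2-1)H[t]$, where the path has become one edge with $t=r^{-l}$.

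The eigenvalues of the $2\times2$ matrix $H[t]$ are
$$F_+=1-\sum_j\frac{2m_j}{r^{l_j}+1},\qquad F_-=1-\sum_{j\text{ odd}}\frac{2m_j}{r^{l_j}+1}+\sum_{j\text{ even}}\frac{2m_j}{r^{l_j}-1}.$$
Since $F_+<F_-$, the eigenvalue $s_2^\uparrow(H_r)$ has the sign of $F_-$.

Let $U_j$ be the modulus of the $j$-th summand of $F_-$. As $l_j\to\infty$, it tends uniformly to $0$ on $[\rho_j+\epsilon,\infty)$ and to $\infty$ on $(1,\rho_j-\epsilon]$. Choose $l_1,l_2,\dots$ in turn so that:

- $U_j<1/(2m)$ on $[\rho_j+\epsilon,\infty)$;
- $U_j>2+\sum_{i<j}U_i$ on $[\rho_{2m}-\epsilon,\rho_j-\epsilon]$;
- $U_{2m}>\sum_{i\text{ odd}}m_i$ on $(1,\rho_{2m}-\epsilon]$.

Then $F_-$ has sign $(-1)^j$ on $[\rho_{j+1}+\epsilon,\rho_j-\epsilon]$, and it is positive on the two outer intervals. Moreover, $F_+$ is negative at $\rho_1-\epsilon$ and positive from $\rho_1+\epsilon$ on. This locates the largest real root of $\det H_r$, which is $\rho(B)$. ∎

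*Proof of Proposition 1(b).* Join $K_4$ by one edge to the Cartesian product $K_{12}\square K_{12}$. Before this edge is added, the eigenvalues of $H_r$ are:

- on $K_4$: $(r-1)(r-2)$ and $r^2+r+2$, with multiplicities $1$ and $3$;
- on the product: $(r-1)(r-21)$, $(r-3)(r-7)$ and $r^2+2r+21$, with multiplicities $1$, $22$ and $121$.

Thus $n_-=2,\,1,\,23$ at $r=\frac32,\,\frac52,\,4$ respectively.

The new edge adds a matrix with one positive and one negative eigenvalue, so it changes $n_-$ by at most one. It multiplies the determinant by $(1+g)(1+g')-r^2gg'$, where $g$ and $g'$ are the diagonal entries of $H_r^{-1}$ on the two pieces. By vertex transitivity, these are the averages of the inverse eigenvalues.

We find $(g,g')\approx(-0.870,\,0.050)$ at $r=\frac32$ and $(g,g')\approx(0.403,\,0.094)$ at $r=\frac52$. The factor is positive in both cases, so $n_-$ is unchanged there. The signs of $s_2^\uparrow(H_r)$ at $r=1,\frac32,\frac52,4$ and at large $r$ are therefore $+,-,+,-,+$. Finally, $\rho(B)\ge21>4^2$. ∎

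## Appendix B. Uniqueness of the Degree Rule

We prove Theorem 2. The "if" part follows from Theorem 1, so assume that the two counts always agree. Starred quantities refer to $t^*$.

On a cubic graph, $H[t]=b(\lambda I-A)$, where $b>0$ and
$$\lambda=2t(3,3)+1/t(3,3)\in[2\sqrt2,3).$$
Likewise $H[t^*]=b^*(\lambda^*I-A)$.

Take a cycle and attach to each node a pendant node carrying a loop. The adjacency spectrum of this cubic graph is given by the matrices $\left(\begin{smallmatrix}2\cos\phi&1\\1&2\end{smallmatrix}\right)$, with $\phi$ a multiple of $2\pi$ divided by the length. As the length varies, these eigenvalues are dense in $[\sqrt5,3]$. None can lie strictly between $\lambda$ and $\lambda^*$, so $\lambda^*=\lambda$.

Call *plug* a connected graph with a root $o$ of degree two and all other degrees equal to three. Its *value* $g\in\mathbb R\cup\{\infty\}$ is the rational function $(xI-A)^{-1}_{oo}$ evaluated at $x=\lambda$. We need two lemmas, which are proved at the end of this appendix.

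**Lemma 2.** *The values of plugs are dense in $\mathbb R$.*

**Lemma 3.** *There is a positive function $\gamma$ of the degree such that, whatever the degrees of the neighbors, $h_i=\gamma(d_i)h_i^*$ and $b_{ij}^2=\gamma(d_i)\gamma(d_j)b_{ij}^{*2}$.*

*Proof of Theorem 2.* Fix degrees $d=q+1$ and $d'=q'+1$, and let $T=t(d,d')^2$. Apply Lemma 3 to a node of degree $d$ whose neighbors all have degree $d'$. This gives
$$\gamma(d)=\frac{(1+qT)(1-T^*)}{(1-T)(1+qT^*)},\qquad \gamma(d)\gamma(d')=\frac{T(1-T^*)^2}{T^*(1-T)^2}. \tag{8}$$
Combining these with the analogous formula for $\gamma(d')$, we obtain
$$(T-T^*)(1-qq'TT^*)=0 .$$

By (8), the three conditions $T=T^*$, $\gamma(d)=1$ and $\gamma(d')=1$ are equivalent. If they held for one pair of degrees, they would hold for all pairs, and $t=t^*$. Hence $qq'TT^*=1$ and $T\ne T^*$ for every pair. Then (8) becomes
$$\gamma(d)=\frac{1+qT}{1-T}\cdot\frac{qq'T-1}{q(1+q'T)},\qquad \frac1{qq'}<T<1 .$$

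Both factors are positive and strictly increasing in $T$. So $t(3,3)$ determines in turn $\gamma(3)$, each $t(3,d)$, each $\gamma(d)$, and finally $t$ and $t^*$.

Since $T\ne T^*$, we have $t(3,3)\ne1/\sqrt2$. There is thus an $\omega$ with $0<|\omega|<1$ and $r_3(\omega)=1/t(3,3)$. The pair $(t^\omega,t^{-\omega})$ satisfies the same hypotheses as $(t,t^*)$ and has the same value $t(3,3)$. The two pairs coincide. ∎

*Proof of Lemma 2.* Let $\mathcal P$ be the set of values. A node with a loop gives $g_0=1/(\lambda-2)\in(1,1.21)$. Joining two plugs to a new root shows that $\mathcal P$ is stable under
$$M_a(g)=\frac1{\lambda-a-g}\quad(a\in\mathcal P\text{ finite}),\qquad\text{and under}\quad g\mapsto\frac1{\lambda-2g}.$$
The last map is hyperbolic or parabolic, and its fixed points are smaller than $1$. The orbit of $g_0$ under it is infinite, so $\mathcal P$ is infinite.

For $a\in[1,2]$, the map $M_a$ is conjugate to the rotation of the circle $\mathbb R\cup\{\infty\}$ by the angle $2\arccos\frac{\lambda-a}2$. The conjugacy depends continuously on $a$. If $M_{g_0}$ has infinite order, the lemma follows.

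Otherwise, $\mathcal P$ is a union of infinitely many finite orbits of $M_{g_0}$. Since $M_{g_0}(1)\in(1,2)$, each orbit meets $[1,2]$. So $\mathcal P\cap[1,2]$ is infinite. The corresponding maps $M_a$ have distinct angles, hence infinite or unbounded orders. Their conjugacies lie in a compact set, so the union of the orbits of $g_0$ under these maps is dense. ∎

*Proof of Lemma 3.* Take a finite rooted tree in which every internal node has at least two children. Require the root $o$ and the parents of leaves to have exactly two. Identify each leaf $u$ with the root of a plug of finite value $g_u$. Join one more plug, of finite value $g$, to $o$ by an edge. The resulting graph satisfies Assumption 1, and $H[t]$ equals $b(\lambda I-A)$ on each plug.

Set $G_u=g_u/b$ at the leaves. At internal nodes, set
$$\frac1{G_v}=h_v-\sum_{u\text{ child of }v}b_{uv}^2G_u. \tag{9}$$
Each $G_v$ is a non-constant rational function of the leaf values below $v$.

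We compute $n_-$ by Gaussian elimination. Null vectors of a plug of finite value vanish at its root, so they decouple and can be discarded. For leaf values outside a proper algebraic set, we get
$$n_-(H[t])=\sum_{\text{plugs}}n_-(\lambda I-A)+\#\{v\ne o\text{ internal}:G_v<0\}+\mathbb 1\{g>1/(bG_o)\}.$$
The same formula holds for $t^*$, with the same first sum. Letting $g$ run over a dense set, the equality of the counts forces $bG_o=b^*G_o^*$. The leaf values are also dense, so this is an identity of rational functions.

We now descend the tree. Suppose that $G_v^*=\gamma_vG_v$ at an internal node $v$, for a constant $\gamma_v>0$. The children of $v$ depend on disjoint sets of variables. Comparing (9) with its starred version gives, for each child $u$ and some constant $c_u$,
$$G_u^*=\gamma_uG_u+c_u,\qquad \gamma_u=\frac{b_{uv}^2}{\gamma_vb_{uv}^{*2}} .$$

If $u$ is a leaf, then $c_u=0$ directly. Otherwise, set $Y=1/G_u$ and $Y^*=1/G^*_u=\Psi(Y)$, where $\Psi(y)=y/(\gamma_u+c_uy)$. Choose two variables lying below different children of $u$. By (9), the mixed derivatives of $Y$ and $Y^*$ in these variables vanish. Hence $\Psi''(Y)\,\partial_1Y\,\partial_2Y=0$, which forces $c_u=0$. The constant terms of (9) then give $h_v=\gamma_vh_v^*$, and the induction continues.

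On every edge between internal nodes we have obtained
$$\frac{h_u}{h_u^*}\cdot\frac{h_v}{h_v^*}=\frac{b_{uv}^2}{b_{uv}^{*2}} .$$
Any choice of degrees for $u$, $v$ and their other neighbors occurs in such a tree, after padding with nodes of degree three. The right-hand side depends only on $d_u$ and $d_v$. So $h_v/h_v^*$ does not change with the degree of a neighbor other than $u$. Any neighbor can play the role of $u$, so this ratio depends only on $d_v$. ∎

## Appendix C. Tightness of the Threshold

Throughout this appendix $t=t^0$ and $q_i=d_i-1$, so that $t_{ij}^2=(q_iq_j)^{-1/2}\le\frac12$.

*Proof of Theorem 4(a).* We adapt the test vectors of Nilli (1991) and Hoory (2005). Lift the couplings to the universal cover, rooted above one of the $p$ nodes, $o$. Let $\psi_v$ be the product of the couplings along the path from $o$ to $v$, and let $|v|$ be the depth of $v$. Then $(H[t]\psi)_v=0$ for $v\ne o$.

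For $v\neq o$, the number $\psi_v^2$ equals $d_o(q_oq_v)^{-1/2}$ times the probability that the non-backtracking random walk from $o$ visits $v$. Hence the sums $S_l=\sum_{|v|=l}\psi_v^2$, for $l\ge1$, are within a factor $\sqrt{d_{\max}/2}$ of each other.

Let $f_v=\phi_{|v|}\psi_v$, where $\phi_l=\sin(\pi l/L)$ for $l\le L$ and $\phi_l=0$ beyond. If $v$ is a child of $u$, then $b_{uv}\psi_u\psi_v\le2\psi_v^2$. Since $\phi_0=0$,
$$\boldsymbol f^TH[t]\boldsymbol f=\sum_{(uv)}b_{uv}\psi_u\psi_v(\phi_{|u|}-\phi_{|v|})^2\le2\sum_{l=1}^LS_l(\phi_l-\phi_{l-1})^2\le\frac{\pi^2\sqrt{2d_{\max}}}{L^2}\|\boldsymbol f\|^2 .$$

Define $\bar f_i=(\sum_{v\text{ above }i}f_v^2)^{1/2}$ on $\mathcal G$. This preserves the norm and, by Cauchy–Schwarz on the lifts of each edge, does not increase the quadratic form. The $p$ vectors so obtained have disjoint, non-adjacent supports. The Courant–Fischer theorem concludes. ∎

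For (b) we use the interlacing theorem of Marcus, Spielman and Srivastava (2015a,b):

> *If $\boldsymbol v_e$ are finitely many independent random vectors with finite supports, then $\mathbb E\det(xI-\sum_e\boldsymbol v_e\boldsymbol v_e^T)$ has only real roots. With positive probability, the largest eigenvalue of $\sum_e\boldsymbol v_e\boldsymbol v_e^T$ is at most the largest of these roots.*

It controls a single matrix. The monotonicity (5) then extends the conclusion to all $\omega$.

*Proof of Theorem 4(b).* Draw independent uniform signs $\sigma_e$, and let $H^\sigma$ be $\mathcal H_0$ with each $b_e$ replaced by $\sigma_eb_e$. With $\boldsymbol e_i$ the coordinate vectors, set
$$\Lambda=\mathrm{diag}\Big(h_i+\sum_{j\in\partial i}b_{ij}\Big),\qquad \boldsymbol v_e=\sqrt{b_e}\,\Lambda^{-1/2}(\boldsymbol e_i+\sigma_e\boldsymbol e_j)\quad\text{for }e=(ij).$$
Then
$$\Lambda^{1/2}\Big(xI-\sum_e\boldsymbol v_e\boldsymbol v_e^T\Big)\Lambda^{1/2}=H^\sigma+(x-1)\Lambda .$$

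Fix $x\ge1$, and let $m(S)$ be the expected principal minor of the right-hand side on the node set $S$. As in Godsil and Gutman (1981), only fixed points and transpositions survive the expectation. For $i\in S$ this gives
$$m(S)=\big(h_i+(x-1)\Lambda_{ii}\big)\,m(S\setminus i)-\sum_{j\in\partial i,\ j\in S\setminus i}b_{ij}^2\,m(S\setminus\{i,j\}).$$

Following Heilmann and Lieb (1972), we show by induction on $|S|$ that $m(S)>0$ and
$$\frac{m(S)}{m(S\setminus i)}\ge1+\sum_{j\in\partial i,\ j\notin S}\frac{t_{ij}^2}{1-t_{ij}^2}.$$
The induction hypothesis gives $m(S\setminus i)/m(S\setminus\{i,j\})\ge1/(1-t_{ij}^2)$. After division by $m(S\setminus i)$, each subtracted term is therefore at most $t_{ij}^2/(1-t_{ij}^2)$. This is the contribution of the same edge to $h_i$, which proves the claim.

The expected characteristic polynomial thus has no root $x\ge1$. Hence $H^\sigma\succ0$ for some signs.

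These signs define a double cover. Its matrices split into a part that is even under the exchange of the two sheets, equal to the matrix of $\mathcal G$, and an odd part. The odd part of $\mathcal H_0$ is $H^\sigma$. Lemma 1 and (5) do not use connectivity, so the odd part of $K_\omega$ is positive definite for every real $\omega$. The cover therefore has the same $\hat k$ and the same $\omega_p$. It is connected, since two disjoint copies of $\mathcal G$ would have $2\hat k>\hat k$ negative eigenvalues. ∎

## Appendix D. The Crossings in the DC-SBM

We prove Theorem 5. The left-hand side of (7) decreases from $\mathbb E\sqrt Q$ to $1$ as $\bar\omega_p$ goes from $0$ to $1$. The numbers $1=\bar\omega_1>\bar\omega_2\ge\dots\ge\bar\omega_p>0$ are therefore well defined.

**The local limit of the kernel.** We use three facts from Bollobás et al. (2007, Theorem 3.1 and Section 11), all with convergence in probability:

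- The labeled graph converges locally to a multi-type Poisson branching tree.
- The fraction of nodes in the giant component tends to the probability that this tree is infinite.
- The fraction in the 2-core tends to the probability that the root has at least two children with infinite progeny.

A node of the 2-core whose ball of radius $L$ is a tree has two branches of depth $L$. Comparing densities, this local event agrees with membership of the 2-core of the giant component, except on a fraction of nodes that vanishes as $n\to\infty$ and then $L\to\infty$.

In the limiting 2-core, each non-root node has an independent number of children distributed as $Q$. Put $\eta=\mathbb P(Q=1)$. Suppressing the nodes of degree two, we find that the kernel has size of order $n$ and converges locally to a tree $\mathcal T$ with root $o$. The non-root nodes of $\mathcal T$ have offspring $\tilde Q$, distributed as $Q$ given $Q\ge2$. Each edge replaces a path of independent geometric length, and the degree $d_o$ has all moments.

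Because $C\Pi\boldsymbol 1_k=c\boldsymbol 1_k$, the labels on the original tree form, given its shape, a stationary reversible Markov chain with matrix $P=C\Pi/c$. On $\mathcal T$ the matrix becomes $(1-\eta)P(I-\eta P)^{-1}$. Its eigenvectors $\boldsymbol v_a$ can be taken orthonormal for the label distribution. For $a\le p$ its eigenvalues are $\tilde\nu_a=(1-\eta)/(c/\nu_a-\eta)$. Since $r_{q+1}(-\omega)=q/r_{q+1}(\omega)$, Equation (7) becomes
$$\tilde\nu_a\,\mathbb E\big[\tilde Q/r_{\tilde Q+1}(\bar\omega_a)\big]=1. \tag{10}$$

**Null vectors on $\mathcal T$.** Fix $a\le p$ and evaluate all $r_i$ at $\bar\omega_a$. We use the martingale construction of Kesten and Stigum (1966). Define
$$\mu^{(0)}_{i\to j}=v_{a,\ell_i},\qquad \mu^{(m+1)}_{i\to j}=\frac1{r_i}\sum_{l\in\partial i\setminus j}\mu^{(m)}_{l\to i}.$$

Consider an edge directed towards the root. By (10), the increments $\delta^{(m)}=\mu^{(m+1)}-\mu^{(m)}$ have mean zero given $\ell_i$. They satisfy the same recursion, and its summands are independent and centered given $\ell_i$ and $d_i$. Hence
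$$\mathbb E\big[(\delta^{(m+1)})^2\big]=\mathbb E\big[\tilde Q/r_{\tilde Q+1}^2\big]\;\mathbb E\big[(\delta^{(m)})^2\big].$$
The first factor on the right is less than one, because $\bar\omega_a>0$. These messages therefore converge in $L^2$ and almost surely. By the recursion, all the other messages converge almost surely too.

Let $\mu$ denote the limits, and set $x_i=r_i^{-1/2}\sum_{j\in\partial i}\mu_{j\to i}$. The recursion gives $x_j-t_{ij}x_i=(1-t_{ij}^2)\sqrt{r_j}\,\mu_{j\to i}$. Consequently
$$(\mathcal H_{\bar\omega_a}\boldsymbol x)_i=x_i-\sum_{j\in\partial i}t_{ij}\frac{x_j-t_{ij}x_i}{1-t_{ij}^2}=0 .$$
By Lemma 1, which is an identity between entries, $\boldsymbol z^{(a)}=\Gamma_{\bar\omega_a}^{-1}\boldsymbol x$ satisfies $K_{\bar\omega_a}\boldsymbol z^{(a)}=0$. The entry $z^{(a)}_i$ is a fixed function of the labeled tree rooted at $i$, and $\mathbb E[d_o(z_o^{(a)})^2]<\infty$. It is not almost surely zero, since its conditional mean given $d_o$ and $\ell_o$ is $d_o\tilde\nu_av_{a,\ell_o}/(r_o+1)$.

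**Back to the finite graph.** Fix $0<\omega<\bar\omega_p$. For functions of the rooted labeled tree, let
$$\langle\boldsymbol z,\boldsymbol z'\rangle_\omega=\mathbb E[z_o(K_\omega\boldsymbol z')_o].$$
As a local limit, $\mathcal T$ is unimodular, so this form equals
$$\mathbb E\Big[\tfrac12\sum_{j\in\partial o}w_{oj}(z_o-z_j)(z'_o-z'_j)-(1-\omega^2)(d_o-2)z_oz_o'\Big].$$
Since $w_{ij}\le6$ for $|\omega|\le1$, it is continuous for the norm $\mathbb E[d_oz_o^2]^{1/2}$.

The quantity $\langle\boldsymbol z^{(a)},\boldsymbol z^{(a)}\rangle_\omega$ vanishes at $\bar\omega_a$ and increases strictly with $\omega^2$, so it is negative at our $\omega$.

The cross terms with $a\ne a'$ vanish. Indeed, $z_i^{(a)}$ is a limit in the above norm of linear combinations of the $v_{a,\ell_u}$, with coefficients that depend only on the shape of $\mathcal T$. Given this shape, $v_{a,\ell_u}v_{a',\ell_{u'}}$ has mean zero for all nodes $u,u'$.

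The $p\times p$ matrix of the form is thus negative definite. It remains so when each $z_o^{(a)}$ is replaced by a close enough approximation that depends on a ball of fixed radius and vanishes outside finitely many labeled balls.

Evaluate these approximations at the nodes of the finite kernel. By local convergence, with high probability they span a $p$-dimensional space on which $K_\omega$ is negative definite. Theorem 1 then gives $\hat k\ge p$ and $\omega_p>\omega$. Since $\omega<\bar\omega_p$ was arbitrary, the theorem follows. ∎
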